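\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ot}{\otimes}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\proj}{proj}

\title{The cost of perfect completeness in certifying\\ finite sets of pure states and unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
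We study tests that decide whether an unknown pure state or unitary lies in a known set of $m$ candidates or is $\eps$-far from it, and that never reject a member of the set.
For pure states in dimension $d\ge2$ with pairwise trace distance at least $\delta$, where $0<\delta,\eps\le1/40$, the worst-case number of copies is
\[
\Theta\Big(\frac1{\eps^2}+\min\Big\{\frac m{\eps^2},\ \frac d{\delta^2},\ \frac1{\delta^2}\Big(1+\frac{\ln m}{\ln(2+\eps/\delta)}\Big)\Big\}\Big).
\]
Without a separation assumption we find the optimal worst-case error exactly, and the cost is $\Theta(m/\eps^2)$ even for qubits.
For unitaries, with the trace distance of Choi states and $\eps\le1/2$, we show that $O(m/\eps+1/\eps^2)$ uses suffice in every dimension, with ancillas and adaptivity but without the inverse.
This is optimal in the worst case over the set and the dimension.
\end{abstract}

\section{Introduction and previous work}

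A quantum device often has several legitimate behaviours: a source may emit any of $m$ signal states, and a programmable gate may run any of $m$ operations.
Checking that the device does one of these things is a problem of \emph{certification}, and it can be far cheaper than tomography; see the survey \cite{MdW}.

Let $\Pc$ be a known nonempty set of at most $m$ pure states or unitaries, taken up to phase.
A \emph{one-sided $\eps$-tester} for $\Pc$ receives copies or uses of an unknown object $x$ of the same kind and satisfies two conditions:

(1) (Perfect completeness) Every $x\in\Pc$ is accepted with probability $1$.

(2) (Soundness) Every $x$ at distance at least $\eps$ from $\Pc$ is accepted with probability at most $1/3$.

\noindent A rejection is then conclusive.
For states we use the trace distance $\D(\psi,\varphi)=(1-|\ip\psi\varphi|^2)^{1/2}$, and for unitaries the trace distance of their Choi states.
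We call $\Pc$ \emph{$\delta$-separated} if its pairwise distances are at least $\delta$.
Only copies and uses are counted, and all implied constants are absolute.

Wang \cite{Wang} gave a one-sided tester for $\delta$-separated sets with cost $O(\max\{\eps^{-2},\delta^{-2}\}\ln m)$.
Answering a question in \cite{MdW}, Harrow, Lin and Montanaro \cite{HLM} removed $\delta$ and reached $O(\eps^{-2}\ln m)$, but with two-sided error.
Xie \cite[Section~3]{Xie} later stated that $O(\eps^{-4}\ln m)$ copies of a state suffice with perfect completeness and no separation.
These three statements raise the question of this paper: what does perfect completeness really cost, and how much does separation lower that cost?

For unrestricted sets of states we show that the cost is $\Theta(m/\eps^2)$.
So the two-sided error in \cite{HLM} is unavoidable, and the statement in \cite{Xie} does not hold.
Our main result determines the cost for $\delta$-separated sets up to a constant factor, for all $d\ge2$, all $m$ and all $0<\delta,\eps\le1/40$.
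In particular, for $\delta\ll\eps$ the factor $\ln m$ in Wang's bound can be replaced by $1+\ln m/\ln(\eps/\delta)$ in every dimension.
The earlier analysis, like the usual analysis of state discrimination \cite{HW}, takes enough copies to make all the candidates nearly orthogonal.
We work with fewer copies, where their Gram matrix may be close to singular.

For unitaries, the testers of \cite{Wang,HLM} are state testers applied to Choi states.
A single $d$-dimensional unitary can be certified with $O(d^2/\eps)$ uses \cite{Xie}, and learning algorithms with $1/\eps$ scaling and a dimension factor are also known \cite{Zhao}.
In large dimension, however, $\Omega(\eps^{-2})$ lower bounds appear when the inverse is unavailable \cite{TW,Allen}.
We show that this price has to be paid only once.
For $\eps\le1/2$, every set of $m$ unitaries has a one-sided tester with $O(m/\eps+1/\eps^2)$ uses, and both terms are necessary in the worst case over $\Pc$ and $d$.
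The tester is adaptive and uses ancillas, but it needs no inverse or controlled unitary.

Section~\ref{sec:review} collects the standard tools.
Section~\ref{sec:states} treats sets of states and Section~\ref{sec:unitaries} treats sets of unitaries.
Section~\ref{sec:discussion} lists some remaining questions.

\section{Review on Gram matrices and polynomials}\label{sec:review}

If an operator $0\le M\le\one$ accepts a unit vector with certainty, then $M$ fixes that vector.
Hence the accepting operator of any $n$-copy tester with perfect completeness dominates the projector onto
\[
\spn\{\varphi^{\ot n}:\varphi\in\Pc\}.
\]
Measuring this projector is therefore optimal.
We call it the \emph{span test}.
It is the test used in \cite{Wang}, and its optimality is recorded in \cite[Lemma~2.1]{LL}.

Let $v=(v_1,\dots,v_m)$ be a family of vectors with Gram matrix $G$ and frame operator $S=\sum_kv_kv_k^\dagger$.
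For $\lambda>0$, its \emph{ridge leverage scores} and \emph{effective dimension} (see \cite{AM}) are
\begin{align}
\ell_i(v,\lambda)&=\ip{v_i}{(S+\lambda)^{-1}v_i}
=\max_{f\ne0}\frac{|\ip f{v_i}|^2}{\sum_k|\ip f{v_k}|^2+\lambda\|f\|^2},\label{eq:lev}\\
R(v,\lambda)&=\sum_i\ell_i(v,\lambda)=\tr S(S+\lambda)^{-1}=\tr G(G+\lambda)^{-1}\le m.\notag
\end{align}
By \eqref{eq:lev}, $\ell_i\le\|v_i\|^2/\lambda$, and deleting other vectors can only increase $\ell_i$.
The quantity $R$ decreases with $\lambda$, and it increases with $S$ and with $G$ in the semidefinite order.
Adding $G'\ge0$ to $G$ increases $R$ by
\begin{equation}\label{eq:perturb}
\int_0^1\lambda\tr\big[(G+xG'+\lambda)^{-2}G'\big]\,dx\le\frac{\tr G'}{\lambda}.
\end{equation}

We use three classical inequalities.
\begin{itemize}
\item (Remez \cite{BE}) If a polynomial $p$ of degree at most $T$ satisfies $|p|\le1$ on a subset of $[0,1]$ of measure at least $b>0$, then $|p|\le(4/b)^T$ on $[0,1]$. The case of complex coefficients follows by taking $\operatorname{Re}(e^{i\theta}p)$.
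\item (Bernstein \cite{BE}) A trigonometric polynomial $p$ of degree at most $T$ has $\sup|p'|\le T\sup|p|$.
\item (Julia; see \cite{Oss}) If a polynomial $f$ has $|f|\le1$ on the unit disc and $f(1)=1$, then $|f'(1)|\ge(1-|f(0)|)/(1+|f(0)|)$.
\end{itemize}
We also use one consequence of classical shadows \cite{HKP}.
In any dimension, $O(\ln(2M))$ copies of a state suffice to estimate its squared overlaps with $M$ known pure states, all within $0.05$, with probability at least $0.95$.

\section{Testing a set of states with perfect completeness}\label{sec:states}

We begin with sets that need not be separated.
Here the simplest strategy is exactly optimal in the worst case.

\begin{thm}\label{thm:exact}
Let $d\ge2$, $m,n\ge1$ and $0<\eps<1$.
Every set of at most $m$ pure states in $\C^d$ has an $n$-copy test with perfect completeness that accepts each $\eps$-far pure state with probability at most
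\[
\Pr[\Bin(n,\eps^2)<m].
\]
No smaller bound holds for all such sets.
In particular, the worst-case cost of one-sided $\eps$-testing is $\Theta(m/\eps^2)$.
\end{thm}

\begin{proof}
Go through the candidates in order.
With current candidate $\varphi$, measure a fresh copy with $\{\varphi\varphi^\dagger,\one-\varphi\varphi^\dagger\}$, and discard $\varphi$ if the second outcome occurs.
Reject only if all candidates have been discarded.
The true state is never discarded.
For an $\eps$-far state, each measurement discards a candidate with conditional probability at least $\eps^2$.
This gives the upper bound.

For the lower bound, work in $\C^2$.
Let $\psi=(\sqrt{1-\eps^2},\eps)$ and $r=\min\{m,n+1\}$.
Let $\Pc$ consist of the states proportional to $(1,-j\eta)$ for $0\le j<r$.
For small $\eta>0$ we have $\D(\psi,\Pc)\ge\eps$.
The span of the tensor powers is also the span of the divided differences of $z\mapsto(1,z)^{\ot n}$ of orders $0,\dots,r-1$.
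As $\eta\to0$, the difference of order $l$ tends to the sum of all basis vectors of Hamming weight $l$.
These limits are nonzero and orthogonal.
So the probability that the span test accepts $\psi$ tends to $\Pr[\Bin(n,\eps^2)<r]=\Pr[\Bin(n,\eps^2)<m]$.

Markov's inequality for the number of successes shows that $n\ge2m/(3\eps^2)$ is necessary.
Applied to the time of the $m$th success, it shows that $n=\lceil3m/\eps^2\rceil$ suffices.
\end{proof}

The proof of the logarithmic bound in \cite[Section~3]{Xie} measures one observable for each candidate and treats the outcomes as independent, while counting a single batch of copies.
These observables do not commute in general, and Theorem~\ref{thm:exact} shows that the gap cannot be repaired.

We turn to separated sets.
Let $N(d,m,\delta,\eps)$ be the least $n$ such that every $\delta$-separated set of at most $m$ pure states in $\C^d$ has a one-sided $\eps$-tester using $n$ copies.
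The span test can fail only if a combination of the $\varphi_i^{\ot n}$ with large coefficients nearly cancels.
We show that such a cancellation forces an effective dimension to grow by a factor $e^{\Omega(n\delta^2)}$ at each of many successive scales.
That dimension cannot exceed $m$, which limits the cancellation.

Fix $\delta$-separated states $\varphi_1,\dots,\varphi_m$, an integer $t$ with $a:=t\delta^2\ge3$, and complex coefficients with $|c_i|\le|c_1|=1$.
Put
\[
\eta=\Big\|\sum_ic_i\varphi_i^{\ot4t}\Big\|,\qquad
v_i^{(u)}=\sqrt{|c_i|}\,\varphi_i^{\ot u}\quad(u=t,2t).
\]
Split each tensor factor as $\C\varphi_1\oplus\varphi_1^\perp$.
Let $\Pi_j$ project onto the part of the tensor power in which at most $j$ factors lie in $\varphi_1^\perp$.
Define
\[
h(j)=R\big(\Pi_jv^{(2t)},e^{-j}\big).
\]
Since $\Pi_jv_1^{(2t)}$ is a unit vector, $1/2\le h(j)\le m$.

\begin{lem}\label{lem:growth}
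If $j$ is an integer with $a+\ln(8m)\le j\le t/2$ and $\eta\le e^{-170j}$, then
\[
h(170j)\ge e^{a/2}h(j).
\]
\end{lem}

\begin{proof}
Set $\lambda=e^{-3j}$, $\mu=e^{-170j}$ and $\gamma=e^{-a}$, so that $\eta\le\mu\le\gamma\lambda$.
Write $\varphi_i=\alpha_i\varphi_1+y_i$ with $y_i\perp\varphi_1$, and put $x_i=\|y_i\|^2$.
Then $\|\Pi_j\varphi_i^{\ot u}\|^2=\Pr[\Bin(u,x_i)\le j]$.

\emph{Step 1: halving the number of copies.}
Let $G_l\ge0$ be the Gram matrix of the vectors $\sqrt{|c_i|}\,\alpha_i^{2t-l}y_i^{\ot l}$.
The families $(\Pi_jv_i^{(2t)})_i$ and $(\alpha_i^t\Pi_jv_i^{(t)})_i$ have Gram matrices
\[
\sum_{l\le j}\binom{2t}lG_l\qquad\text{and}\qquad\sum_{l\le j}\binom tlG_l .
\]
Since $\binom{2t}l\le3^l\binom tl$ for $l\le t/2$, the first matrix is at most $e^{2j}$ times the second.
Dropping the factors $\alpha_i^t$ can only increase the frame operator.
Hence
\begin{equation}\label{eq:s1}
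h(j)\le R\big(\Pi_jv^{(t)},\lambda\big).
\end{equation}

\emph{Step 2: removing distant states.}
Let $I=\{i:tx_i\le12j\}$.
For $i\notin I$,
\[
\Pr[\Bin(t,x_i)\le j]\le2^j(1-x_i/2)^t\le e^{-5j},
\]
so $\ell_i(\Pi_jv^{(t)},\lambda)\le e^{-2j}$.
For every $i$ we have $\ell_i(\Pi_jv^{(t)},\lambda)\le\ell_i(v^{(t)},\lambda)$, because the left side is the maximum in \eqref{eq:lev} restricted to the range of $\Pi_j$.
Thus
\begin{equation}\label{eq:s2}
R\big(\Pi_jv^{(t)},\lambda\big)\le\sum_{i\in I}\ell_i(v^{(t)},\lambda)+me^{-2j}.
\end{equation}

\emph{Step 3: using the cancellation.}
For $g\in(\C^d)^{\ot2t}$, taking the inner product with $g\ot g$ gives $|\sum_kc_k\ip g{\varphi_k^{\ot2t}}^2|\le\mu\|g\|^2$.
Therefore
\[
|\ip g{v_i^{(2t)}}|^2\le Q_i(g):=\sum_{k\ne i}|\ip g{v_k^{(2t)}}|^2+\mu\|g\|^2 .
\]
By \eqref{eq:lev}, $\ell_i(v^{(2t)},\mu)\ge|\ip g{v_i^{(2t)}}|^2/(2Q_i(g))$ for $g\ne0$.
Take $g=f\ot\varphi_i^{\ot t}$.
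Then $\ip g{v_i^{(2t)}}=\ip f{v_i^{(t)}}$.
Separation gives $|\ip{\varphi_i}{\varphi_k}|^{2t}\le\gamma$ for $k\ne i$, so
\[
Q_i(g)\le\gamma\Big(\sum_k|\ip f{v_k^{(t)}}|^2+\lambda\|f\|^2\Big).
\]
Maximizing over $f$ yields
\begin{equation}\label{eq:s3}
\ell_i(v^{(t)},\lambda)\le2\gamma\,\ell_i(v^{(2t)},\mu).
\end{equation}

\emph{Step 4: truncating again.}
For $i\in I$,
\[
\Pr[\Bin(2t,x_i)>170j]\le e^{-340j}\big(1+(e^2-1)x_i\big)^{2t}\le e^{-172j}.
\]
Delete the vectors outside $I$.
The Gram matrix of the remaining vectors is the sum of the Gram matrices of their images under $\Pi_{170j}$ and under $\one-\Pi_{170j}$.
By \eqref{eq:perturb} and monotonicity,
\begin{equation}\label{eq:s4}
\sum_{i\in I}\ell_i(v^{(2t)},\mu)\le R\big((v_i^{(2t)})_{i\in I},\mu\big)\le h(170j)+me^{-2j}.
\end{equation}

Together, \eqref{eq:s1}--\eqref{eq:s4} give $h(j)\le2\gamma h(170j)+2me^{-2j}$.
The last term is at most $1/4\le h(j)/2$.
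So $h(170j)\ge e^ah(j)/4\ge e^{a/2}h(j)$, because $a\ge3$.
\end{proof}

The pairing with $g\ot g$ is a quantitative form of the classical argument that bounds Hilbert functions of Cayley--Bacharach sets \cite{GKR}.

The hard instances come from Fekete's method of maximizing an interpolation determinant, which we carry out under a separation constraint.

\begin{lem}\label{lem:fekete}
Let $1\le k\le d-1$ and $T\ge k$ be integers, and let $\eps\le\rho\le1/4$.
If
\[
M:=\binom{T+k}k\le\min\Big\{m,\Big(\frac\rho{2\delta}\Big)^{2k}\Big\},
\]
then $N(d,m,\delta,\eps)\ge2^{-20}T/\rho^2$.
\end{lem}

\begin{proof}
Let $\Omega=\{z\in\C^k:1/2\le\|z\|\le1\}$ and $\kappa=\delta/\rho$.
Normalize volume so that the unit ball has volume $1$.
A union $B$ of at most $M$ open balls of radius $\kappa$ has volume at most $M\kappa^{2k}\le4^{-k}$.
In particular, $\Omega\setminus B$ has positive volume.
In polar coordinates the radial density is $2kr^{2k-1}$, which is at least $4^{1-k}$ on $[1/2,1]$.
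Averaging over directions therefore gives a unit vector $w$ with
\begin{equation}\label{eq:ray}
\big|\{r\in[1/2,1]:rw\notin B\}\big|\ge1/4.
\end{equation}

The holomorphic polynomials on $\C^k$ of degree at most $T$ form a space of dimension $M$.
There are $M$ points of $\Omega$, with pairwise distances at least $\kappa$, whose evaluation functionals on this space are independent.
Indeed, given fewer such points, some nonzero polynomial in the space vanishes on all of them.
It is nonzero at some point of $\Omega$ outside their $\kappa$-balls, and we add that point.

Among all $\kappa$-separated $M$-tuples in $\Omega$, choose $(z_1,\dots,z_M)$ to maximize the modulus of the interpolation determinant.
The maximum exists by compactness and is positive.
Let $p_1,\dots,p_M$ be the Lagrange polynomials of this tuple.
Replacing $z_i$ by $z$ multiplies the determinant by $p_i(z)$.
So $|p_i|\le1$ on the part of $\Omega$ outside the $\kappa$-balls around the other points.
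By \eqref{eq:ray} and the Remez inequality, $|p_i(0)|\le16^T$.

Put $u(z)=(1,4\rho z)\in\C^{k+1}\subseteq\C^d$.
For $\|z\|,\|z'\|\le1$, the corresponding normalized states are at distance
\[
\frac{\|u(z)\wedge u(z')\|}{\|u(z)\|\,\|u(z')\|}\ge2\rho\|z-z'\|.
\]
Thus the states $u(z_i)/\|u(z_i)\|$ form a $\delta$-separated set $\Pc$, and $\psi=u(0)$ has $\D(\psi,\Pc)\ge\rho\ge\eps$.

Suppose that $n\le2^{-20}T/\rho^2$.
Consider the component of $u(z)^{\ot n}$ with exactly $l$ factors orthogonal to $\psi$.
Its entries are polynomials of degree $l$ in $z$, so interpolation reproduces it exactly when $l\le T$.
For $l>T$ and $\|z\|\le1$, its squared norm is at most
\[
\binom nl(16\rho^2)^l\le(16en\rho^2/T)^l\le2^{-14l}.
\]
Since $M\le2^{T+k}\le4^T$, we obtain
\[
\Big\|\psi^{\ot n}-\sum_ip_i(0)u(z_i)^{\ot n}\Big\|\le4^T\,16^T\,2^{-7T}\le\frac12 .
\]
Hence the span test accepts $\psi$ with probability at least $3/4$.
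\end{proof}

\begin{thm}\label{thm:main}
For all $d\ge2$, $m\ge1$ and $0<\delta,\eps\le1/40$,
\[
N(d,m,\delta,\eps)=\Theta\Big(\frac1{\eps^2}+\min\Big\{\frac m{\eps^2},\ \frac d{\delta^2},\ \frac1{\delta^2}\Big(1+\frac{\ln m}{\ln(2+\eps/\delta)}\Big)\Big\}\Big).
\]
\end{thm}

\begin{proof}
\emph{Upper bound.}
The bound is increasing in $m$, so we may take $\Pc=\{\varphi_1,\dots,\varphi_m\}$.
Theorem~\ref{thm:exact} gives $O(m/\eps^2)$.
Put $L=\ln(8m)$ and $K=\eps/\delta$.

We first combine the near-orthogonality argument of \cite{Wang} with a volume bound.
If $n\ge C\delta^{-2}\min\{L,d\}$ for a large constant $C$, then every pure state $\xi$ satisfies
\begin{equation}\label{eq:sum}
\sum_{i:\,\D(\xi,\varphi_i)\ge\delta/2}|\ip\xi{\varphi_i}|^n\le\frac1{12}.
\end{equation}
Indeed, the sum is at most $me^{-n\delta^2/8}$.
Also, a ball of radius $r\le1$ has Haar measure $r^{2(d-1)}$.
So at most $(l+2)^{2d}$ candidates lie within $(l+1)\delta/2$ of $\xi$, and the sum is at most $\sum_{l\ge1}(l+2)^{2d}e^{-nl^2\delta^2/8}$.
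One of these two estimates gives \eqref{eq:sum}.

Taking $\xi\in\Pc$ shows that the Gram matrix of the $\varphi_i^{\ot n}$ is at least $\one/2$.
At most one candidate is closer than $\delta/2$ to a given $\psi$.
Hence the span test accepts an $\eps$-far $\psi$ with probability at most
\[
2\sum_i|\ip\psi{\varphi_i}|^{2n}\le2e^{-n\eps^2}+\frac16\le\frac13
\]
once $n\eps^2\ge3$ as well.
This proves the bound with $d/\delta^2$, and the bound with the third term when $K<2000$.

Now let $K\ge2000$, and set
\[
t=\big\lceil11\delta^{-2}(1+L/\ln K)\big\rceil,\quad a=t\delta^2,\quad j_0=\lceil a+L\rceil,\quad J=\lceil2L/a\rceil,\quad E=170^Jj_0 .
\]
Since $L/a\le(\ln K)/11$ and $2\ln170<11$, we have $170^J\le170K$ and $j_0\le a(2+\ln K)$.
Therefore
\[
L\le E\le170K(2+\ln K)a\le K^2a=t\eps^2\le t.
\]
We claim that all coefficients $c_i$ satisfy
\begin{equation}\label{eq:indep}
\Big\|\sum_ic_i\varphi_i^{\ot4t}\Big\|\ge e^{-E}\max_i|c_i|.
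\end{equation}
If not, rescale and relabel so that $|c_i|\le|c_1|=1$.
Lemma~\ref{lem:growth} then applies to $j=j_0,170j_0,\dots,170^{J-1}j_0$.
It gives $m\ge h(E)\ge e^{aJ/2}/2\ge4m$, a contradiction.

By \eqref{eq:indep}, a unit vector in the span has coefficients of modulus at most $e^E$.
If $\psi$ is $\eps$-far, the overlap of this vector with $\psi^{\ot4t}$ is at most
\[
me^E(1-\eps^2)^{2t}\le me^{-E}\le1/8.
\]
So $4t$ copies suffice.

\emph{Lower bound.}
The case of one state in Theorem~\ref{thm:exact} gives $N=\Omega(\eps^{-2})$, which settles $m<6$.
Let $m\ge6$, $\rho=\max\{\eps,10\delta\}\le1/4$ and $Y=(\rho/(2\delta))^2\ge25$.
Given $1\le k\le d-1$ and $6\le y\le\min\{Y,m^{1/k}\}$, take $T=k\lfloor y/6\rfloor$.
Then $\binom{T+k}k\le(2eT/k)^k\le y^k$, and Lemma~\ref{lem:fekete} gives $N=\Omega(ky/\rho^2)$.

If $m\le Y$, take $k=1$ and $y=m$.
This gives $\Omega(m/\eps^2)$ when $\rho=\eps$.
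Otherwise it gives $\Omega(m/\delta^2)$, which dominates the third term.

If $m>Y$, take $y=Y$ and $k=\min\{d-1,\lfloor\ln m/\ln Y\rfloor\}$.
This gives $\Omega(k/\delta^2)$.
It matches the second or the third term, because $\lfloor x\rfloor\ge(1+x)/3$ for $x\ge1$ and $\ln Y=O(\ln(2+\eps/\delta))$.
\end{proof}

For $\delta\le\eps/2$, the cost first grows linearly in $m$, until $m$ reaches $(\eps/\delta)^2$.
It then remains of order $\delta^{-2}$ while $m$ is bounded by any fixed power of $\eps/\delta$, whatever the dimension.
In that range the bound of \cite{Wang} is larger by a factor of order $\ln m$.

The proof of \eqref{eq:indep} is also valid with $\eps=1$.
Thus, for $\delta\le1/2000$, any $m$ pure states that are $\delta$-separated become linearly independent after $O(\delta^{-2}(1+\ln m/\ln(1/\delta)))$ copies.
They can then be discriminated unambiguously.
For bounds on this number without separation, see Chefles \cite{Chefles}.

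\section{Testing a set of unitaries with perfect completeness}\label{sec:unitaries}

For $d\times d$ matrices we use the normalized inner product $\ip AB=\tr(A^\dagger B)/d$ and its norm $\|\cdot\|_2$.
The distance between unitaries is $\dist(U,V)=(1-|\ip UV|^2)^{1/2}$.
It equals the norm of the traceless part of $U^\dagger V$.
If the phases are chosen so that $\ip UV\ge0$, then
\begin{equation}\label{eq:dist}
\dist(U,V)\le\|U-V\|_2\le\sqrt2\dist(U,V).
\end{equation}

We again discard candidates one by one.
In large dimension, discarding a single candidate from scratch can cost $\Omega(\eps^{-2})$.
With a good estimate of $U$ it costs only $O(1/\eps)$.
An arbitrary $U$ cannot be estimated at a cost independent of $d$, but we only need to estimate those $U$ that survive a span test.

A \emph{probe of cost $\tau$} is a unit vector $\Psi$ on $\tau$ copies of $\C^d$ and an ancilla.
Write $\Psi_U=(U^{\ot\tau}\ot\one)\Psi$.
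The probe \emph{resolves} $U$ and $U'$ if $|\ip{\Psi_U}{\Psi_{U'}}|\le1/2$.
A tensor product of probes resolves every pair that one of its factors resolves.

\begin{lem}\label{lem:probes}
Let $0<b\le1$, and write $W=U^\dagger U'$.
For each condition below, a single probe of the stated cost resolves all pairs $U,U'$ that satisfy it.
\begin{enumerate}
\item[(a)] $\dist(U,U')\ge b$, with cost $O(b^{-2})$.
\item[(b)] $|\tr((\sigma-\sigma')W)|\ge b$ for given density matrices $\sigma,\sigma'$, with cost $\lceil4/b\rceil$.
\item[(c)] $\|\proj_\Fc W\|_2\ge b$ for a given $s$-dimensional space $\Fc$ of traceless matrices that is closed under adjoints, with cost $O(\sqrt s/b)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), use $\lceil2/b^2\rceil$ maximally entangled states.

For (b), let $\xi,\xi'$ purify $\sigma,\sigma'$, let $\tau=\lceil4/b\rceil$, and take
\[
\Psi=\frac1{\sqrt{\tau+1}}\sum_{l=0}^\tau\xi^{\ot l}\ot(\xi')^{\ot(\tau-l)}\ot|l\rangle .
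\]
With $x=\tr(\sigma W)$ and $y=\tr(\sigma'W)$, the overlap has modulus
\[
\frac1{\tau+1}\Big|\frac{x^{\tau+1}-y^{\tau+1}}{x-y}\Big|\le\frac2{(\tau+1)b}\le\frac12 .
\]
This is the qubit character estimate of \cite{Xie}, with two expectation values in place of the two eigenvalues.

For (c), there is nothing to prove if $s=0$.
Otherwise take a Hermitian orthonormal basis $H_1,\dots,H_s$ of $\Fc$, and let $H=\sum_k\pm H_k$ with uniformly random signs.
The second moment of $|\ip HW|$ is $\|\proj_\Fc W\|_2^2$, and its fourth moment is at most $3\|\proj_\Fc W\|_2^4$.
By the Paley--Zygmund inequality, $|\ip HW|\ge b/\sqrt2$ with probability at least $1/12$.
The normalized positive and negative parts of $H$ satisfy $\sigma-\sigma'=2H/\tr|H|$, and $\tr|H|\le d\sqrt s$.
So the probe from (b) with threshold $b/\sqrt s$ resolves the pair for at least $1/12$ of the sign patterns.
Take the uniform superposition of these probes, with the signs recorded in the ancilla.
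Its overlap has modulus at most $23/24$, and $24$ copies of it resolve the pair.
\end{proof}

\begin{lem}\label{lem:locate}
Let $\Pc$ be a set of at most $m$ unitaries, $\Ac$ any nonempty set of unitaries, and $\Psi$ a probe of cost $\tau$.
There is a procedure with $O(\tau\ln(2m))$ uses of $U$ that either rejects or outputs some $U'\in\Ac$.
It never rejects $U\in\Pc$.
For $U\in\Ac$, with probability at least $0.95$ it rejects or outputs a $U'$ that $\Psi$ does not resolve from $U$.
\end{lem}

\begin{proof}
Choose $q=O(\ln(2m))$ with $0.9^{q/2}\le1/(40m)$.
Let $\Pi$ project onto $\spn\{\Psi_V^{\ot q}:V\in\Pc\}$, and let
\[
\Ac'=\{A\in\Ac:\|\Pi\Psi_A^{\ot q}\|^2\ge1/20\}.
\]
Suppose that $40m+1$ elements of $\Ac'$ had $|\ip{\Psi_A}{\Psi_{A'}}|^2<0.9$ pairwise.
The Gram matrix of their vectors $\Psi_A^{\ot q}$ would have norm at most $2$.
Since $\Pi$ has rank at most $m$, the sum of their values $\|\Pi\Psi_A^{\ot q}\|^2$ would be at most $2m$, contradicting the definition of $\Ac'$.
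A maximal subset $\mathcal B\subseteq\Ac'$ with this pairwise property therefore has at most $40m$ elements.
For every $A\in\Ac'$ there is a $B\in\mathcal B$ with $|\ip{\Psi_A}{\Psi_B}|^2\ge0.9$.

Measure $\Pi$ on $\Psi_U^{\ot q}$, and reject on failure.
Otherwise use $O(\ln(2m))$ fresh copies of $\Psi_U$ to estimate $|\ip{\Psi_U}{\Psi_B}|^2$ within $0.05$ for all $B\in\mathcal B$.
Output the element with the largest estimate, or any element of $\Ac$ if $\mathcal B$ is empty.
If $U\in\Ac\setminus\Ac'$, rejection has probability at least $0.95$.
If $U\in\Ac'$ and the estimates are accurate, the output has squared overlap at least $0.8$.
\end{proof}

With the probe of Lemma~\ref{lem:probes}(a), this procedure costs $O(\eps^{-2}\ln(2m))$ at accuracy $\eps/4$.
A cheaper probe is available once $U$ is roughly located and known to be near the linear span of $\Pc$.
For $0<\eps\le1/2$, define
\[
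\Ac_1=\{U\text{ unitary}:\|U-\proj_{\spn\Pc}U\|_2\le\eps/16\},\qquad r=\tfrac14\eps^{1/2}m^{-1/4}.
\]

\begin{lem}\label{lem:refine}
For each unitary $U_1$, there is a probe of cost $O(\sqrt m/\eps)$ that resolves all pairs at distance at least $\eps/4$ in
\[
\Ac_2=\{U\in\Ac_1:\dist(U,U_1)\le r\}.
\]
\end{lem}

\begin{proof}
Multiplying all unitaries on the left by $U_1^\dagger$ preserves distances and probe overlaps, so assume that $U_1=\one$.
Let $\Ec$ be the span of $\one$, the elements of $\Pc$ and their adjoints.
It has a Hermitian orthonormal basis $H_1,\dots,H_s$ with $s\le3m$.
Let $\Fc$ be its traceless part, and let $\sigma=\sum_kH_k^2/(sd)$, which is a density matrix.
For $X\in\Ec$ and any vector $\xi$, Cauchy--Schwarz gives $\|X\xi\|^2\le\|X\|_2^2\sum_k\|H_k\xi\|^2$.
That is,
\begin{equation}\label{eq:dom}
X^\dagger X\le sd\,\|X\|_2^2\,\sigma .
\end{equation}

Take $U,U'\in\Ac_2$ at distance at least $\eps/4$, with phases such that $\ip\one U\ge0$ and $\ip U{U'}\ge0$.
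Put
\[
W=U^\dagger U',\quad Z=U'-U,\quad z=\|Z\|_2,\quad X=\proj_\Ec Z,\quad g=\tr(\sigma Z^\dagger Z).
\]
By \eqref{eq:dist}, $\|U-\one\|_2\le\sqrt2r$ and $\eps/4\le z\le2\sqrt2r\le1/2$.
Also $\|Z-X\|_2\le\eps/8\le z/2$, so Pythagoras gives $\|X\|_2\ge3z/4$.
Since $W-\one=Z+(U^\dagger-\one)Z$,
\[
\ip X{W-\one}=\|X\|_2^2+\ip{U-\one}{ZX^\dagger}.
\]
By \eqref{eq:dom}, $\|ZX^\dagger\|_2^2\le sg\|X\|_2^2$.
Consequently
\[
\|\proj_\Ec(W-\one)\|_2\ge3z/4-r\sqrt{2sg}.
\]
Moreover $\ip\one W=1-z^2/2$, so $\proj_\Ec(W-\one)=\proj_\Fc W-(z^2/2)\one$.
It follows that
\[
\|\proj_\Fc W\|_2+r\sqrt{2sg}\ge3z/4-z^2/2\ge\eps/8 .
\]
Hence $\|\proj_\Fc W\|_2\ge\eps/16$ or $g\ge3b$, where $b=\eps/(288\sqrt m)$.
Finally, $Z^\dagger Z=2\one-W-W^\dagger$ gives
\[
g=z^2+2\operatorname{Re}\tr\big((\one/d-\sigma)W\big).
\]
So at least one of the following holds:
\[
\|\proj_\Fc W\|_2\ge\eps/16,\qquad\dist(U,U')^2\ge b/2,\qquad\big|\tr\big((\one/d-\sigma)W\big)\big|\ge b .
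\]
For each case, Lemma~\ref{lem:probes} supplies a probe of cost $O(\sqrt m/\eps)$ that does not depend on $U,U'$.
Take their tensor product.
\end{proof}

\begin{thm}\label{thm:unitary}
Let $0<\eps\le1/2$.
In every dimension, every set of at most $m$ unitaries has an adaptive, ancilla-assisted one-sided $\eps$-tester with
\[
O(m/\eps+1/\eps^2)
\]
uses of $U$, and no uses of $U^\dagger$ or controlled $U$.
In this model, some set of $m$ qubit unitaries requires $\Omega(m/\eps)$ uses, and the set $\{\one\}$ in dimension $\lfloor\eps^{-2}\rfloor$ requires $\Omega(\eps^{-2})$ uses.
\end{thm}

\begin{proof}
\emph{Upper bound.}
The tester has four stages, and it accepts if none of them rejects.
\begin{enumerate}
\item Measure $O(\eps^{-2})$ Choi states of $U$, each with the projector onto the span of the Choi states of $\Pc$. Reject on any failure. Each measurement fails with probability $\|U-\proj_{\spn\Pc}U\|_2^2$. So any $U\notin\Ac_1$ is rejected with probability at least $0.95$.
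\item Apply Lemma~\ref{lem:locate} to $\Ac_1$, using the probe of Lemma~\ref{lem:probes}(a) with $b=r$. Call the output $U_1$.
\item Apply Lemma~\ref{lem:locate} to $\Ac_2$, using the probe of Lemma~\ref{lem:refine}. Call the output $U_2$.
\item For $V\in\Pc$, let $\Fc_V$ be spanned by the traceless part of $V^\dagger U_2$ and its adjoint. Go through the candidates in order, for at most $27m$ rounds in total. With current candidate $V$, take the probe $\Psi$ of Lemma~\ref{lem:probes}(c) for $\Fc_V$ and $b=\eps/2$. Measure the projector onto $\Psi_V$ on a fresh copy of $\Psi_U$, and discard $V$ on failure. Reject if all candidates are discarded.
\end{enumerate}
No stage can reject $U\in\Pc$, whatever the outputs $U_1$ and $U_2$ are.
Stages 2 and 3 cost $O(\sqrt m\ln(2m)/\eps)=O(m/\eps)$.
Stage 4 costs $O(m/\eps)$, because $\dim\Fc_V\le2$.

For any $U$, except with probability $0.15$, the first three stages either reject or produce $U_2$ with $\dist(U,U_2)<\eps/4$.
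Suppose that the latter happens and that $U$ is $\eps$-far from $\Pc$.
For each $V\in\Pc$, the traceless part of $V^\dagger U$ has norm at least $\eps$.
By \eqref{eq:dist}, it lies within $\eps/2$ of $\Fc_V$.
Thus $\|\proj_{\Fc_V}(V^\dagger U)\|_2\ge\eps/2$, and each round discards a candidate with probability at least $3/4$.
The expected number of rounds needed is at most $4m/3$, so $27m$ rounds fail with probability less than $0.05$.
The total acceptance probability is at most $0.2$.

\emph{Lower bounds.}
By deferring measurements, a tester with $n$ uses measures a vector
\[
\Phi(U)=A_n(U\ot\one)A_{n-1}\cdots A_1(U\ot\one)\Phi_0 ,
\]
where $\Phi_0$ and the unitaries $A_l$ do not depend on $U$.

Let $U_\theta=\operatorname{diag}(e^{i\theta},e^{-i\theta})$, so that $\dist(U_\theta,U_{\theta'})=|\sin(\theta-\theta')|$.
Let $\Pc$ correspond to $m$ distinct angles in $[0,\eps]$.
Then $U_{\theta_*}$ is $\eps$-far for $\theta_*=\eps+\arcsin\eps\le3\eps$.
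The rejection probability $p(\theta)\in[0,1]$ is a trigonometric polynomial of degree at most $2n$, and it vanishes at the $m$ angles.
The Lagrange remainder formula and Bernstein's inequality give
\[
\frac23\le p(\theta_*)\le\frac{(2n)^m(3\eps)^m}{m!}\le\Big(\frac{6en\eps}m\Big)^m .
\]
Hence $n\ge m/(9e\eps)$.

Bounds of the second kind are known \cite{TW,Allen}; perfect completeness allows a short proof.
Let $d=\lfloor\eps^{-2}\rfloor$, $\Pc=\{\one\}$ and $U_{k,z}=\one+(z-1)|k\rangle\langle k|$.
The polynomials $f_k(z)=\ip{\Phi(\one)}{\Phi(U_{k,z})}$ are bounded by $1$ on the unit disc, and $f_k(1)=1$.
The derivative $f_k'(1)$ is the total weight of $|k\rangle$ over the $n$ queries when $U=\one$.
These weights are nonnegative and sum to $n$, so some $k$ has $f_k'(1)\le n/d$.
Julia's inequality gives $|f_k(0)|\ge1-2n/d$.

For $|z|=1$, perfect completeness forces the tester to accept $U_{k,z}$ with probability at least $|f_k(z)|^2$.
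The mean of this over the circle is at least $|f_k(0)|^2\ge1-4n/d$.
On the half circle $\operatorname{Re}z\le0$,
\[
\dist(U_{k,z},\one)^2=\frac{2(d-1)(1-\operatorname{Re}z)}{d^2}\ge\frac1d\ge\eps^2 .
\]
Soundness therefore bounds the mean acceptance probability by $1/2+1/6=2/3$.
Thus $n\ge d/12$.
\end{proof}

If two-sided error is allowed, one can omit stage 4 and accept when $\dist(U_2,\Pc)<\eps/2$.
This uses $O(\eps^{-2}+\sqrt m\ln(2m)/\eps)$ queries.
It improves on the $O(\eps^{-2}\ln m)$ bound of \cite{HLM} when $m\to\infty$ and $m=o(\eps^{-2})$.

\section{Discussion}\label{sec:discussion}

Without separation, perfect completeness makes the worst-case cost of certification linear in the number of candidates.
Each candidate costs $\Theta(\eps^{-2})$ for pure states.
For unitaries each costs $\Theta(\eps^{-1})$, after a single payment of $O(\eps^{-2})$.
For pure states, Theorem~\ref{thm:main} also determines how much separation helps.

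Theorem~\ref{thm:unitary} is tight for the worst dimension and the worst set.
We have not determined the joint dependence on $d$ and $\delta$ for unitaries, nor whether the same bound can be reached without adaptivity.
For states, single-copy measurements attain Theorem~\ref{thm:exact}, whereas our use of separation relies on the collective span test.
It would be interesting to know how much of that gain survives with single-copy measurements.
We make no claim about the gate complexity of these testers.

\end{document}
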